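\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On the Noether Invariance Principle for Convex Constrained
Multiple Integrals: A Sharp Theorem, and Minimizers that Violate
Conservation Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the range of Lebesgue exponents in which Noether's principle
holds for convex multiple-integral problems with pointwise constraints.
If the gradient of an extremal is in $L^p$ and its costate is in $L^q$,
with $1/p+1/q\le 1$, then every fibre-preserving symmetry of at most linear
growth gives a conservation law. For all other $p,q$, and any number
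$d\ge2$ of independent variables, conservation can fail at a unique
minimizer whose energy-momentum tensor is bounded. It also fails, with an
integrable tensor, for uniformly convex problems with polynomial data.
For $d=4$, a vector-valued minimizer of the $H^1$ norm under one quadratic
constraint violates conservation of momentum in every open set, although
it has a unique integrable multiplier. For $d=6$, a vector-valued minimizer
of an unconstrained quartic functional violates it along a segment.
\end{abstract}

\section{Introduction}

Noether's theorem \cite{Noether} attaches a conservation law to each
symmetry of a variational problem. Tikhomirov \cite[Sec.~4.3]{Tikh}
expected it to remain valid for a broad class of problems with constraints.
Torres \cite{Torres} confirmed this for the Pontryagin extremals of
control problems with one independent variable and mixed equality and
inequality constraints. We take up the question in Noether's own setting,
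that of multiple integrals. For a smooth extremal with smooth multipliers
the conservation law follows from the chain rule. But minimizers of multiple
integrals need not be smooth, and the issue is whether they obey the law.

The usual proofs that they do compare a minimizer with its deformations
under local changes of the independent variables
\cite{Ball,FS,BFL,Bul}. This requires the deformed functions to be
admissible, and their cost to be controlled by a growth condition or by the
regularity of the minimizer. A constraint on the gradient generally makes
them inadmissible. For convex integrands the Euler--Lagrange conditions are
known to survive, under mild hypotheses, without any upper growth condition
\cite{CKP,KK}. Moreover, the familiar failures of conservation occur at
non-minimizing solutions of nonconvex problems, such as broken
Euler--Lagrange extremals \cite{Torres2} and weakly harmonic maps
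\cite{Riv}. One could therefore expect a minimizer of a convex problem to
conserve each Noether current, provided that it has multipliers and that
the current is integrable.

We show that this is false as soon as there are two independent variables,
and we find the integrability assumption that restores it.
Theorem~\ref{th:pos} is a Noether theorem for convex constrained problems,
with no rank condition and no growth condition on the Lagrangian.
Theorem~\ref{th:sharp} shows that its range of exponents is exact.
Theorem~\ref{th:fibre} shows that one convex quadratic constraint can destroy
conservation of momentum in every open set, for a quadratic cost.
Theorem~\ref{th:quartic} shows that the principle can fail with no
constraints at all, for a uniformly convex polynomial Lagrangian. To our
knowledge, these are the first minimizers of convex autonomous problems
whose energy-momentum tensor is integrable but not divergence free.

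\section{Constrained Multiple Integrals and Optimality Conditions}

Let $\Omega\subset\R^d$ be a bounded open set, with points $z$. The state
$x(z)$ takes values in $\R^n$ and the control $u(z)$ in $\R^{n\times d}$.
We write $u_a$ for the columns of $u$, and a colon for the scalar product of
arrays. Problem $(P)$ consists in minimizing
\[
I[x]=\int_\Omega L(z,x(z),u(z))\,\mathrm{d}z
\]
subject to
\begin{equation}\label{eq:con}
\nabla x=u,\qquad \phi_j(z,x,u)\ge0\ \text{ a.e.}\quad(j=1,\dots,m),
\qquad x\in x^0+W^{1,1}_0(\Omega;\R^n),
\end{equation}
where $x^0\in W^{1,1}(\Omega;\R^n)$ is given. The problem is always assumed
to be \emph{convex}. This means that the $\phi_j$ are continuous and concave
in $(x,u)$, and that $L$ is continuous on $\{\phi\ge0\}$ and convex on each set
\[
K(z)=\{(\xi,v):\phi(z,\xi,v)\ge0\}.
\]
An affine equality constraint counts as two inequalities. A function $x$ is
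\emph{admissible} if it satisfies \eqref{eq:con} and
$L(\cdot,x,\nabla x)\in L^1(\Omega)$. Minimizers are global minimizers among
all admissible functions.

The Hamiltonian is $H=\psi_0L+\psi:u+\lambda\cdot\phi$, where the costate
$\psi$ takes values in $\R^{n\times d}$. The optimality conditions used in
\cite{Torres}, together with complementary slackness, take the form
\begin{gather}
\dv\psi=-\frac{\partial H}{\partial x},\qquad
\frac{\partial H}{\partial u}=0,\label{eq:adj}\\
\lambda\ge0,\qquad\lambda\cdot\phi=0.\label{eq:slack}
\end{gather}
Here $\dv\psi=\sum_a\partial_a\psi_a$ is taken in the sense of distributions.
Suppose that $\psi_0=-1$ and that the data are differentiable at
$(x(z),u(z))$. Since $H$ is concave in $(x,u)$, these conditions imply, for
almost every $z$,
\begin{equation}\label{eq:max}
L(z,\xi,v)\ge L(z,x,u)+\dv\psi\cdot(\xi-x)+\psi:(v-u)
\quad\text{for all }(\xi,v)\in K(z).
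\end{equation}
This maximum condition makes sense without differentiability. We call
$(x,\psi)$ an \emph{extremal} if $x$ is admissible, $\psi$ and $\dv\psi$ are
integrable, and \eqref{eq:max} holds almost everywhere.

By a \emph{symmetry} of $(P)$ we mean a $C^2$ family of fibre-preserving maps
\[
(z,x)\mapsto\bigl(Z(z,s),X(z,x,s)\bigr),\qquad |s|<\varepsilon,
\]
equal to the identity at $s=0$, with the following two properties.
\begin{itemize}
\item[(a)] (Linear growth.) For some constant $c$ we have
$|\partial_xX|\le c$ and $|\partial_zX|+|\partial_sX|\le c(1+|x|)$.
\item[(b)] (Invariance.) Put
$U=(\partial_zX+\partial_xX\,u)(\partial_zZ)^{-1}$ and $h^s=(Z,X,U)$.
Whenever $z,Z(z,s)\in\Omega$ and $\phi(z,x,u)\ge0$, we have
\[
\phi\circ h^s\ge0,\qquad (L\circ h^s)\det\partial_zZ=L .
\]
\end{itemize}
For $d=1$, property (b) follows from the invariance conditions of
\cite{Torres}. Translations, rotations and scalings have property (a).
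With $\tau=\partial_sZ|_{s=0}$ and $\zeta=\partial_sX|_{s=0}$, the
\emph{Noether current} of an extremal is
\begin{equation}\label{eq:J}
J_a=\psi_a\cdot(\zeta-u\tau)+L\,\tau_a,\qquad a=1,\dots,d.
\end{equation}
For $d=1$ this is the quantity $\psi\cdot\zeta-H\tau$ of \cite{Torres}.

If the problem is autonomous, that is, if $L$ and $\phi$ do not depend on $z$,
then $Z=z-se_k$, $X=x$ is a symmetry. Its current is the $k$th column of the
\emph{energy-momentum tensor}
\begin{equation}\label{eq:T}
T_{ak}=\psi_a\cdot u_k-L\,\delta_{ak}.
\end{equation}
The corresponding conservation law is
$(\dv T)_k:=\sum_a\partial_aT_{ak}=0$.

\section{Main Results}

We start with the positive result. Comparison of a primal-dual pair with its
translates is a known tool in regularity theory (see \cite{San}). We apply it
to an arbitrary symmetry. The cut-off function multiplies the maximum
condition and not the variation, so the constraints are never violated.

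\begin{theorem}\label{th:pos}
Let $(x,\psi)$ be an extremal of a convex problem $(P)$. Assume that
$u\in L^p_{\rm loc}$ and $\psi\in L^q_{\rm loc}$, where $p,q\in[1,\infty]$ and
\[
\frac1p+\frac1q\le1 .
\]
Then the current \eqref{eq:J} of every symmetry is locally integrable and
satisfies $\dv J=0$ in the sense of distributions.
\end{theorem}

\begin{proof}
We may assume that $q$ is the exponent conjugate to $p$. Since
$x\in W^{1,p}_{\rm loc}$, property (a) gives $J\in L^1_{\rm loc}$.
Fix $\eta\in C_c^\infty(\Omega)$ with $\eta\ge0$. For small $s$ the map
$Z_s=Z(\cdot,s)$ can be inverted on a fixed neighbourhood
$\Omega'\Subset\Omega$ of the support of $\eta$. On $\Omega'$ define
\[
x_s(z)=X(w,x(w),s),\qquad w=Z_s^{-1}(z).
\]
Then $x_s\in W^{1,p}(\Omega')$ and
$(z,x_s(z),\nabla x_s(z))=h^s(w,x(w),u(w))$. By (b) we may insert
$(x_s,\nabla x_s)$ in \eqref{eq:max}. With $f=x_s-x$ this gives
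\begin{equation}\label{eq:pt}
L(z,x_s,\nabla x_s)-L(z,x,u)\ge\dv\psi\cdot f+\psi:\nabla f .
\end{equation}
In particular, the positive part of $\dv\psi\cdot f$ is integrable on
$\Omega'$.

The truncations $f_k=\min(1,k/|f|)f$ are bounded and belong to $W^{1,p}$.
Mollification therefore yields
\[
\int\eta\,(\dv\psi\cdot f_k+\psi:\nabla f_k)=-\int f_k\cdot\psi\nabla\eta .
\]
Let $k\to\infty$. Monotone convergence applies to the positive and negative
parts of $\dv\psi\cdot f_k$. Dominated convergence applies to the other
terms, because $|f_k|\le|f|$ and $|\nabla f_k|\le|\nabla f|$. So the identity
holds for $f$. We multiply \eqref{eq:pt} by $\eta$, integrate, and change
variables using (b):
\begin{equation}\label{eq:int}
\int(\eta\circ Z_s-\eta)\,L(z,x,u)\ \ge\ -\int(x_s-x)\cdot\psi\nabla\eta .
\end{equation}

By the chain rule, $\partial_sx_s(z)=\partial_sX-U\partial_sZ$, where the
right-hand side is evaluated at $(w,x(w),u(w),s)$. By (a) this is bounded by
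a constant times $1+|x(w)|+|u(w)|$. As a function of $s$ it is therefore
bounded in $L^p(\Omega')$ and continuous in $L^1(\Omega')$. It follows that
$(x_s-x)/s$ is bounded in $L^p(\Omega')$ and tends to $\zeta-u\tau$ in
$L^1(\Omega')$. Its integral against any $L^q$ function then converges.

Dividing \eqref{eq:int} by $s$, and letting $s\to0$ from each side, we get
$\int J\cdot\nabla\eta=0$. Every test function is a difference of two
nonnegative ones, so $\dv J=0$.
\end{proof}

\begin{remark}
For $d=1$ the costate is absolutely continuous, so the hypothesis always
holds, with $p=1$ and $q=\infty$. In any dimension it holds for extremals with
bounded controls. The controls in the examples below are thus necessarily
unbounded.
\end{remark}

The first counterexample shows that no other pair of exponents is allowed.

\begin{theorem}\label{th:sharp}
Let $d\ge2$, and let $p,q\in[1,\infty]$ satisfy $1/p+1/q>1$. There is an
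autonomous convex problem $(P)$, with $n=2$ and four linear inequality
constraints, that has the following properties. It has a unique minimizer,
and this minimizer is an extremal for a unique costate. We have $u\in L^p$,
$\psi\in L^q$ and $T\in L^\infty$, but $\dv T\ne0$.
\end{theorem}

The cost in that example is not coercive. In the next two theorems it is
uniformly convex, and all data are polynomials. From now on we write
$z=(t,y)$, with $t\in\R$ and $y\in\R^{d-1}$, and $D$ denotes the open unit
ball of $\R^{d-1}$.

\begin{theorem}\label{th:fibre}
Let $d=4$, $n=6$ and $\Omega=(-1,1)\times D$. There is a boundary datum
$x^0\in H^1\cap L^\infty$ for which the problem
\begin{equation}\label{eq:fibre}
\frac12\int_\Omega\bigl(|\nabla x|^2+|x|^2\bigr)\,\mathrm{d}z\to\min,
\qquad \frac12\bigl(1-|\partial_tx|^2\bigr)\ge0,
\end{equation}
has a unique minimizer $x$, with the following properties.
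\begin{itemize}
\item[(i)] Conditions \eqref{eq:adj}--\eqref{eq:slack} hold with $\psi_0=-1$
and a multiplier $\lambda\in L^1(\Omega)$, $\lambda\ge1/2$. On any open
subset of $\Omega$, every pair consisting of a constant $\psi_0$ and a locally
integrable multiplier that satisfies \eqref{eq:adj} is a multiple of
$(-1,\lambda)$.
\item[(ii)] All entries of $T$ belong to $L^1(\Omega)$.
\item[(iii)] For almost every $e\in\R^3$, the Noether current of the
translations in the direction $(0,e)$ is not divergence free in any nonempty
open subset of $\Omega$.
\item[(iv)] The minimizer is not continuous on any nonempty open set.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:quartic}
Let $d=6$, $n=55$ and $\Omega=(-1,1)\times D$. There are a polynomial $L(u)$
of degree four, whose Hessian is bounded below by a positive multiple of the
identity, and a map $x\in H^1(\Omega;\R^n)$, smooth for $y\ne0$, with the
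following properties. The map $x$ is the unique minimizer of
$\int_\Omega L(\nabla x)$ for its boundary values, with no constraints. It
solves the Euler--Lagrange system in the sense of distributions. All entries
of $T$ belong to $L^1(\Omega)$, and
\begin{equation}\label{eq:defect}
(\dv T)_{y_1}=-2\,|S^4|\;t^4\,\delta_0(y).
\end{equation}
\end{theorem}

These three theorems are proved in the next three sections.

\begin{remark}
We do not claim that the dimensions in Theorems~\ref{th:fibre}
and~\ref{th:quartic} are minimal. In particular, we do not know whether a
uniformly convex problem with $d=2$ can have an integrable Noether current
that is not conserved.
\end{remark}

\section{A Cobb--Douglas Problem in the Plane}

We prove Theorem~\ref{th:sharp}. The form of the cost is suggested by the
resource extraction example in \cite{Torres}. Choose $\alpha$ with
$1-1/p<\alpha<1/q$, so that $0<\alpha<1$. First let $d=2$ and
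$\Omega=(-1,1)^2$. We impose the constraints
\[
\partial_tx_1\ge0,\qquad-\partial_tx_2\ge0,\qquad
\partial_yx_1\ge0,\qquad\partial_yx_2\ge0,
\]
and take $L=-F$, where
\[
F=(-\partial_tx_1\,\partial_tx_2)^{(1-\alpha)/4}\,
(\partial_yx_1\,\partial_yx_2)^{\alpha/4}.
\]
This is a Cobb--Douglas function of four nonnegative factors, of total degree
$1/2$. It is concave on the closed orthant and strictly concave in its
interior.

\paragraph{The extremal.}
Fix distinct positive numbers $c_+$ and $c_-$. Let
$\epsilon=\operatorname{sign}y$, let $c=c_\pm$ for $\pm y>0$, and put
\[
x_1=\epsilon c\,\mathrm{e}^{\epsilon t}|y|^\alpha,\qquad
x_2=\epsilon c\,\mathrm{e}^{-\epsilon t}|y|^\alpha,\qquad x^0=x .
\]
These functions are continuous and belong to $W^{1,1}$, with
\[
\nabla x_1=c\,\mathrm{e}^{\epsilon t}
\bigl(|y|^\alpha,\ \alpha|y|^{\alpha-1}\bigr),\qquad
\nabla x_2=c\,\mathrm{e}^{-\epsilon t}
\bigl(-|y|^\alpha,\ \alpha|y|^{\alpha-1}\bigr).
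\]
The constraints hold strictly for $y\ne0$. Along $x$, the function $F$ takes
the constant value $F_\pm=c_\pm^{1/2}\alpha^{\alpha/2}$ on $\{\pm y>0\}$.
Condition \eqref{eq:max} forces $\psi=\partial L/\partial u$. The two rows of
this matrix are
\begin{align*}
\psi^1&=-\frac{F}{4c}\,\mathrm{e}^{-\epsilon t}
\bigl((1-\alpha)|y|^{-\alpha},\ |y|^{1-\alpha}\bigr),\\
\psi^2&=-\frac{F}{4c}\,\mathrm{e}^{\epsilon t}
\bigl(-(1-\alpha)|y|^{-\alpha},\ |y|^{1-\alpha}\bigr).
\end{align*}
Both rows are divergence free for $y\ne0$. Their second components vanish at
$y=0$ and are absolutely continuous in $y$. Hence $\dv\psi=0$ in $\Omega$,
and $(x,\psi)$ is an extremal. The choice of $\alpha$ gives $u\in L^p$ and
$\psi\in L^q$.

\paragraph{Minimality.}
Let $x+f$ be admissible. For almost every $y$, each component of $x+f$ is
monotone in $t$ and has the same values as $x$ at $t=\pm1$. Therefore
\[
\sup_t|f(t,y)|+\int_{-1}^1|\partial_tf(t,y)|\,\mathrm{d}t
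\le\mathrm{const}\cdot|y|^\alpha .
\]
The functions $\psi_t\cdot\partial_tf$, $\psi_y\cdot\partial_yf$,
$f\cdot\partial_t\psi_t$ and $f\cdot\partial_y\psi_y$ are thus integrable.
Integration by parts along horizontal and vertical lines gives
$\int\psi:\nabla f=0$. By \eqref{eq:max}, $I[x+f]\ge I[x]$. The inequality in
\eqref{eq:max} is strict for $v\ne u$, so equality of the costs forces $f=0$.

\paragraph{The conservation law.}
In the off-diagonal entries of \eqref{eq:T}, the contributions of $x_1$ and
$x_2$ cancel. We obtain
\[
T_{ty}=T_{yt}=0,\qquad T_{tt}=\frac{1+\alpha}{2}\,F,\qquad
T_{yy}=\Bigl(1-\frac\alpha2\Bigr)F .
\]
So $T$ is piecewise constant, and
\[
(\dv T)_y=\Bigl(1-\frac\alpha2\Bigr)(F_+-F_-)\,\delta_0(y)\ne0 .
\]

For $d>2$ we use the same formulas on $(-1,1)^d$, with no dependence on the
extra variables or on the derivatives with respect to them. The extra columns
of $\psi$ vanish, and minimality and uniqueness follow slice by slice.
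This proves Theorem~\ref{th:sharp}.\qed

\begin{remark}
In this example $u$ and $\psi$ belong to the weak Lebesgue spaces with the
conjugate exponents $1/(1-\alpha)$ and $1/\alpha$. Thus, for $1<p<\infty$,
Theorem~\ref{th:pos} becomes false if $L^p$ and its dual are both replaced by
the corresponding weak spaces.
\end{remark}

\section{A Body with Inextensible Fibres}

We prove Theorem~\ref{th:fibre}. The constraint in \eqref{eq:fibre} says that
the fibres $y=\mathrm{const}$ cannot be stretched. We show that it turns every
weakly harmonic map into a minimizer of a convex problem with one more
independent variable.

A map $\omega\in H^1(D;S^2)$, with $D\subset\R^3$, is \emph{weakly harmonic}
if $-\Delta\omega=|\nabla\omega|^2\omega$ in the sense of distributions. It is
\emph{stationary} in an open set if, in addition, the tensor
\[
S_{jk}=\partial_j\omega\cdot\partial_k\omega
-\tfrac12|\nabla\omega|^2\delta_{jk}
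\]
is divergence free there. We use two published theorems.
\begin{itemize}
\item Rivi\`ere \cite{Riv}: there is a weakly harmonic $\omega\in H^1(D;S^2)$
that is not continuous on any nonempty open subset of $D$.
\item Evans \cite{Evans}: a stationary weakly harmonic map from an open subset
of $\R^3$ into a sphere is smooth outside a relatively closed set of
one-dimensional Hausdorff measure zero.
\end{itemize}

Let the plane curves $\gamma$ and $\sigma$ solve
\[
\dot\gamma=\sigma/|\sigma|,\qquad\dot\sigma=\gamma,\qquad
\gamma(0)=(1,0),\quad\sigma(0)=(0,2).
\]
Differentiation shows that $|\sigma|=\frac32+\frac12|\gamma|^2$ and
$\det(\gamma,\sigma)=2$. So the solution exists for all $t$, and $\gamma$
never vanishes. Also $\det(\ddot\gamma,\dot\gamma)=2/|\sigma|^2$, so the unit
vector $\dot\gamma$ is not constant on any interval. We identify $\R^6$ with
$\R^2\otimes\R^3$.

\begin{proposition}\label{pr:lift}
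Let $\omega\in H^1(D;S^2)$ be weakly harmonic, and put
\[
x(t,y)=\gamma(t)\otimes\omega(y),\qquad
1+\lambda=|\sigma(t)|\,\bigl(1+|\nabla\omega(y)|^2\bigr).
\]
Then $x$ is the unique minimizer of \eqref{eq:fibre} for its boundary values.
Assertions (i) and (ii) of Theorem~\ref{th:fibre} hold, and
\begin{equation}\label{eq:TS}
(\dv T)_{y_k}=|\gamma(t)|^2\,(\dv S)_k,\qquad k=1,2,3 .
\end{equation}
\end{proposition}

\begin{proof}
We have $|\partial_tx|=1$, $\lambda\in L^1$ and $\lambda\ge1/2$, so
\eqref{eq:slack} holds. For $\psi_0=-1$, the equation
$\partial H/\partial u=0$ reads
\[
\psi_t=(1+\lambda)\,\partial_tx=(1+|\nabla\omega|^2)\,\sigma\otimes\omega,
\qquad\psi_{y_j}=\gamma\otimes\partial_j\omega .
\]
With this costate,
\[
\dv\psi=(1+|\nabla\omega|^2)\,\gamma\otimes\omega+\gamma\otimes\Delta\omega=x .
\]
This proves \eqref{eq:adj}.

Let $x+f$ be admissible. Then $f\in H^1_0(\Omega)$ and $|\partial_tf|\le2$,
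so $f$ is bounded. We integrate $\psi_t\cdot\partial_tf$ by parts in $t$, for
almost every $y$. For almost every $t$, we test the harmonic map equation with
$f(t,\cdot)\in H^1_0\cap L^\infty(D)$. The result is
$\int(\psi:\nabla f+x\cdot f)=0$. Consequently
\[
I[x+f]-I[x]=\tfrac12\|f\|_{H^1}^2
+\int_\Omega\lambda\,\bigl(1-\partial_tx\cdot\partial_t(x+f)\bigr)
\ge\tfrac12\|f\|_{H^1}^2 ,
\]
and $x$ is the unique minimizer.

Now consider another pair that satisfies \eqref{eq:adj} on an open set.
Subtracting a multiple of $(-1,\lambda)$, we may assume that it has the form
$(0,\nu)$. Then \eqref{eq:adj} says that
$\partial_t(\nu\,\dot\gamma\otimes\omega)=0$. In each small box, and for almost
every $y$, the vector $\nu(t,y)\dot\gamma(t)$ is therefore independent of $t$.
Since $\dot\gamma$ turns, $\nu=0$. This completes (i).

Finally, $\omega\cdot\partial_k\omega=0$ almost everywhere, so
\[
T_{ty_k}=T_{y_kt}=0,\qquad T_{tt}=1+\lambda-L,\qquad
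T_{y_jy_k}=|\gamma|^2S_{jk}-\tfrac12(1+|\gamma|^2)\,\delta_{jk}.
\]
These formulas give (ii) and \eqref{eq:TS}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fibre}]
Apply Proposition~\ref{pr:lift} to Rivi\`ere's map, and take $x^0=x$.
Assertion (iv) holds because $\gamma\ne0$. By Evans's theorem, $\omega$ is not
stationary in any ball $D'\subset D$. So the vectors $e\in\R^3$ with
$\dv(Se)=0$ in $D'$ form a proper linear subspace. Take $e$ outside the union
of these subspaces over all balls with rational centre and radius. This union
is a null set. By \eqref{eq:TS}, the current of the direction $(0,e)$ is not
divergence free in any nonempty open subset of $\Omega$.
\end{proof}

\begin{remark}
The constraint is active almost everywhere, and $\partial\phi/\partial u\ne0$
wherever $\phi=0$. The same $x$ is the unique minimizer under the equality
constraint $|\partial_tx|=1$, with the same multiplier. By (i), no other choice
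of integrable multipliers, normal or abnormal, can restore the conservation
law.
\end{remark}

\begin{remark}
If $L$ is allowed to be nonsmooth, a similar construction works with a scalar
state, and even with $|\psi||u|\in L^1$. Let $d=3$, $n=1$,
$\Omega=(1,2)\times D$ and $L=|\nabla_yx|$, with the constraint
$|\partial_tx|\le1$. Use polar coordinates $(r,\vartheta)$ in $D$. Let
$(a(\vartheta),b(\vartheta))$ run once clockwise, piecewise linearly, around the
boundary of $[-1,1]^2$, with $a'$ supported in $\{\cos\vartheta>0\}$. Then
$ba'=|a'|$, $-ab'=|b'|$ and $a'b'=0$. Put
\[
x=t\,a(\vartheta),\qquad\psi_t=-t\,b'(\vartheta)/r,\qquad
\psi_y=b(\vartheta)\,e_\vartheta .
\]
Then $\dv\psi=0$, condition \eqref{eq:max} holds, and $|\psi||u|=O(1/r)$.
Admissible variations are bounded, so integration by parts shows, as above,
that $x$ is a minimizer. The current of the $y_1$-translations is
$(0,-t|a'|r^{-1}\cos\vartheta\,e_r)$. Its divergence is
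$-t\,\delta_0(y)\int|a'|\cos\vartheta\,\mathrm{d}\vartheta\ne0$.
\end{remark}

\section{A Quartic Problem without Constraints}

We prove Theorem~\ref{th:quartic}. The singularity $t^2/|y|$ in six variables
comes from the examples of Giaquinta \cite{Gia} and Marcellini \cite{Mar}, and
the use of a $t$-independent correction to reach uniform convexity comes from
Hong \cite{Hong}. For that singularity the entries $T_{ty_k}$ have size
$|y|^{-5}$ and are not integrable. We cancel them by a coupling modelled on
the gauge-dependent part of the canonical energy-momentum tensor of
electromagnetism. The coupling is chosen so that it also produces a net force
on the axis.

Write $r=|y|$, $\theta=y/r$ and $\Pi_{kl}=\delta_{kl}-\theta_k\theta_l$, so
that $\partial_k\theta_l=\Pi_{kl}/r$. The indices $b,c,k,l$ run from $1$ to
$5$, refer to the variables $y$, and are summed when repeated. Identities
between homogeneous functions are understood for $y\ne0$.

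\paragraph{Step 1: homogeneous fields.}
For $j=0,1,2,3$, let the components of $Y_j$ be an orthogonal basis of the
spherical harmonics of degree $j$ on $S^4$, all with the same norm. By the
addition theorem we can normalize them so that $|Y_j|\equiv1$, with $Y_0=1$.
Put $W_j=Y_j(\theta)/r$. The map $W=(W_0,\dots,W_3)$ has $1+5+14+30=50$
components. They form a basis of the space
\[
\mathcal V=\{r^{-1}g(\theta):g\text{ is a polynomial of degree at most }3\}.
\]
Since $-\Delta W_j=(2+j(j+3))r^{-2}W_j$, the operator $-r^2\Delta$ is a
bijection of $\mathcal V$. For $\xi=(\xi_0,\dots,\xi_3)\in\R^{50}$ let
\[
G(\xi)=\frac{|\xi|^4}{48}+G_1(\xi),\qquad
G_1(\xi)=\sum_{j=0}^3\frac{j(j+3)}{24}\,|\xi_j|^4 .
\]
Using $|W|^2=4r^{-2}$, we find
\begin{equation}\label{eq:G}
-\Delta W=6\,G'(W),\qquad G(W)=\kappa r^{-4},\qquad\kappa=5/3 .
\end{equation}

Define the matrix field
\[
B_{lc}=r^{-3}\bigl[\theta_c\delta_{1l}-\theta_l\delta_{1c}
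-4\theta_1\theta_l\theta_c-\kappa(\delta_{lc}+3\theta_l\theta_c)\bigr].
\]
We have $\partial_c(r^{-3}\theta_c\,g(\theta))=r^{-4}g(\theta)$ for any smooth
$g$. Also $\partial_1(r^{-3}\theta_l)=r^{-4}(\delta_{1l}-4\theta_1\theta_l)$
and $\partial_lr^{-3}=-3r^{-4}\theta_l$. These formulas give
\begin{equation}\label{eq:B}
\partial_cB_{lc}=0 .
\end{equation}
Since $\theta_l\Pi_{kl}=0$,
\begin{equation}\label{eq:N}
N_{ck}:=B_{lc}\,\partial_k\theta_l=r^{-4}(\theta_c\Pi_{1k}-\kappa\Pi_{ck}).
\end{equation}
Thus $N_{ck}+G(W)\delta_{ck}=r^{-4}\theta_c(\Pi_{1k}+\kappa\theta_k)$. For each
$k$ this is a radially directed field in $\R^5$, homogeneous of degree $-4$,
and so it is divergence free. With \eqref{eq:B} we obtain the cancellation
\begin{equation}\label{eq:cancel}
\partial_kG(W)+B_{lc}\,\partial_c\partial_k\theta_l=0 .
\end{equation}

The entries of $r^2B$ belong to $\mathcal V$, so there are
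$A_{lc}\in\mathcal V$ with $-\Delta A=B$. By \eqref{eq:B}, the function
$\partial_cA_{lc}$ is harmonic. It is homogeneous of degree $-2$, whereas a
nonzero homogeneous harmonic function on $\R^5\setminus\{0\}$ has degree
$\ge0$ or $\le-3$. So $\partial_cA_{lc}=0$. For a matrix field $a$ put
$(\curl a)_{lbc}=\partial_ba_{lc}-\partial_ca_{lb}$. The field $C=\curl A$
then satisfies
\begin{equation}\label{eq:C}
\partial_bC_{lbc}=-B_{lc},\qquad\partial_cC_{lbc}=B_{lb}.
\end{equation}

Because the components of $W$ span $\mathcal V$, there are constant linear maps
$\Lambda,M,\Xi:\R^{50}\to\R^{5\times5}$ such that
\[
(\Lambda W)_{lc}=\partial_c\theta_l,\qquad MW=A,\qquad\Xi W=r^2B .
\]
The cubic map $P(\xi)=\xi_0^2\,\Xi\xi$ satisfies $P(W)=B$.

\paragraph{Step 2: the Lagrangian.}
The state is $x=(w,v)\in\R^{50}\times\R^5$. The matrix
\[
E_{lc}=(\Lambda\partial_tw)_{lc}-\partial_cv_l
\]
is a linear function of $\nabla x$, and $\curl\Lambda w$ and $\curl Mw$ are
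linear functions of $\nabla_yw$. For a large constant $\beta$, set
\begin{align*}
Q_2(\nabla_yw)&=\tfrac12|\nabla_yw|^2+3\,\curl\Lambda w:\curl Mw
+\beta\,|\curl\Lambda w|^2,\\
Q_4(\xi,E)&=\tfrac1{48}\bigl(|\xi|^2+\beta^2|E|^2\bigr)^2+G_1(\xi)+P(\xi):E,\\
L(\nabla x)&=\tfrac12\bigl(|\partial_tw|^2+|\partial_tv|^2+|E|^2\bigr)
+Q_2(\nabla_yw)+Q_4(\partial_tw,E).
\end{align*}
By Young's inequality, $Q_2$ is positive definite for large $\beta$. The
quadratic part of $L$ is then positive definite in $\nabla x$.

Regard $Q_4$ as a function of $\chi=(\xi,\beta E)$. The Hessian of its first
term is at least $|\chi|^2/12$ times the identity. The term $G_1$ is convex and
nonnegative. The last term is $\beta^{-1}$ times a fixed quartic form in
$\chi$. For large $\beta$, therefore, $Q_4$ is convex and
$Q_4\ge|\chi|^4/96$. Fix such a $\beta$. Then $L$ is a uniformly convex
polynomial of degree four, and $\int_\Omega L(\nabla x)$ is finite exactly when
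\begin{equation}\label{eq:space}
\nabla x\in L^2,\qquad\partial_tw\in L^4,\qquad\nabla_yv\in L^4 .
\end{equation}

\paragraph{Step 3: the extremal.}
Let $C_b$ denote the matrix $(C_{lbc})_{l,c}$. Since $\curl\Lambda W=0$ and
$\curl MW=C$, we have
\begin{equation}\label{eq:Q2}
Q_2(\nabla W)=\tfrac12|\nabla W|^2,\qquad
Q_2'(\nabla W)_b=\partial_bW+6\Lambda^{\mathsf T}C_b .
\end{equation}
By \eqref{eq:G} and \eqref{eq:C},
\begin{equation}\label{eq:red}
\dv Q_2'(\nabla W)=-6\bigl(G'(W)+\Lambda^{\mathsf T}B\bigr).
\end{equation}

By the Lax--Milgram lemma, the constant-coefficient elliptic system
$\dv Q_2'(\nabla V)=-W$ has a solution $V\in H^1_0(2D;\R^{50})$. It is smooth
for $y\ne0$. Since $W\in L^p(2D)$ for all $p<5$, interior $L^p$ estimates give
$V\in W^{2,p}(D)$ for all $p<5$. Hence $\nabla V\in L^p(D)$ for every finite
$p$. We define
\[
w=\tfrac12t^2\,W(y)+V(y),\qquad v=t\,\theta .
\]
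Then $E=0$. Condition \eqref{eq:space} holds, because $r^{-4}$ is locally
integrable in $\R^5$. The components of $\psi=\partial L/\partial u$ are
\begin{align*}
\psi^w_t&=tW+t^3\bigl(G'(W)+\Lambda^{\mathsf T}B\bigr),&
\psi^w_b&=\tfrac12t^2Q_2'(\nabla W)_b+Q_2'(\nabla V)_b,\\
\psi^v_t&=\theta,&(\psi^v_b)_l&=-t^3B_{lb}.
\end{align*}
By \eqref{eq:red}, the equation for $V$, and \eqref{eq:B}, we have
$\dv\psi=0$ for $y\ne0$. The components $\psi^w_t$ and $\psi^v_b$ are
$O(r^{-3})$ and belong to $L^{4/3}(\Omega)$. The others belong to
$L^2(\Omega)$.

Let $\mu_\varepsilon(y)=\mu(r/\varepsilon)$, where $\mu$ is smooth, vanishes
near $0$, and equals $1$ on $[1,\infty)$. The norm of $\nabla\mu_\varepsilon$
in $L^5(\R^5)$ does not depend on $\varepsilon$, and its support shrinks to the
origin. By H\"older's inequality,
\begin{equation}\label{eq:cut}
\int_\Omega|g|\,|\nabla\mu_\varepsilon|\to0
\qquad\text{for every }g\in L^{5/4}(\Omega).
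\end{equation}
Multiplying test functions by $\mu_\varepsilon$, we conclude that $\dv\psi=0$
in all of $\Omega$. This is the Euler--Lagrange system.

\paragraph{Step 4: minimality.}
Let $x+f$ be admissible, and extend $f$ by zero. It satisfies
\eqref{eq:space}. Since $\Omega$ is convex and contains the origin, we can
shrink the support of $f$ by a dilation and then mollify. This approximates $f$
by test functions in all three norms of \eqref{eq:space}. The components of
$\psi$ lie in the corresponding dual spaces, so $\int\psi:\nabla f=0$. Uniform
convexity now gives $I[x+f]>I[x]$ unless $f=0$.

\paragraph{Step 5: the energy-momentum tensor.}
From the formulas for $x$ and $\psi$,
\[
T_{tk}=\tfrac12t^5\bigl(G'(W)\cdot\partial_kW+B:\Lambda\partial_kW\bigr)
+O\bigl(r^{-3}(1+|\nabla V|)\bigr).
\]
The first term vanishes by \eqref{eq:cancel}, and the second is integrable.
All other entries of $T$ are $O(r^{-4}+|\nabla V|^2)$. Hence
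$T\in L^1(\Omega)$.

For the spatial entries, \eqref{eq:Q2} gives
$T_{bk}=t^4\Theta_{bk}(y)+\rho_{bk}$, where
\[
\rho=O\bigl(r^{-2}(1+|\nabla V|)+|\nabla V|^2\bigr)\in L^{5/4}(\Omega),
\]
and $\Theta$ is the following field, homogeneous of degree $-4$:
\[
\Theta_{bk}=\Bigl[\tfrac14\partial_bW\cdot\partial_kW
-\bigl(\tfrac18|\nabla W|^2+G(W)\bigr)\delta_{bk}\Bigr]
+\tfrac32C_{lbc}\,\partial_c\partial_k\theta_l-N_{bk}.
\]
We compute its flux through the unit sphere. Each $W_j$ is even or odd, so the
bracket is even in $y$ and has zero flux. By \eqref{eq:C} and \eqref{eq:N},
\[
C_{lbc}\,\partial_c\partial_k\theta_l
=\partial_c\bigl(C_{lbc}\,\partial_k\theta_l\bigr)-N_{bk}.
\]
The first term on the right is the divergence of a tensor that is antisymmetric
in $b$ and $c$, so it has zero flux through spheres. Therefore
\begin{equation}\label{eq:flux}
\int_{S^4}\theta_b\Theta_{bk}=-\frac52\int_{S^4}\theta_bN_{bk}
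=-\frac52\int_{S^4}\Pi_{1k}=-2\,|S^4|\,\delta_{1k}.
\end{equation}

For $y\ne0$ the map $x$ is a smooth solution of the Euler--Lagrange system, so
$\dv T=0$ there. Test this identity with $\eta\mu_\varepsilon$, where
$\eta\in C_c^\infty(\Omega)$. Since $T\in L^1$, we get
\[
\bigl\langle(\dv T)_{y_k},\eta\bigr\rangle
=\lim_{\varepsilon\to0}\int_\Omega\eta\,T_{bk}\,\partial_b\mu_\varepsilon
=\int_{-1}^1t^4\eta(t,0)\,\mathrm{d}t\int_{S^4}\theta_b\Theta_{bk}.
\]
In the last equality we used \eqref{eq:cut} for $\rho$, and polar coordinates
for $\Theta$. Together with \eqref{eq:flux}, this is \eqref{eq:defect}.
Theorem~\ref{th:quartic} is proved.\qed

\end{document}
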